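# Stability of Agnostic Subspace Clustering: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering can be made differentially private by solving it on random subsamples and aggregating the answers. The result is useful when the answers are stable. Wang, Wang and Singh stated such a stability theorem for well-separated data, with error of order $\phi^2$ in the separation parameter. We show that the theorem is false as stated, whichever solver is used, so it has no proof at full strength. We then give a short proof of a corrected theorem. It attains the stated error bound after one refitting step, under a sample size condition and a separation condition that is automatic for one-dimensional subspaces. Examples show that none of these three amendments can be dropped.

## 1 Introduction

Subspace clustering fits a union of $k$ subspaces of dimension $q$ to a dataset. Wang, Wang and Singh [1] obtained a private algorithm for this task from the sample-aggregate framework [2]. Its utility on arbitrary well-separated data rests on their main stability theorem, Theorem 3.4 of [1]. That theorem says that an approximately optimal clustering of a subsample is probably close to the optimal clustering of the whole dataset.

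The argument in [1] follows the analysis of ordinary $k$-means, where two centers near the same point must be near each other. Subspaces lack this property, since two distant planes may share a line. As we show, the difficulty affects the statement as well as the proof.

This paper makes two contributions. First, we disprove the theorem as stated (Theorem 3.1). Second, we prove a corrected version (Theorem 3.5) that recovers the stated bound with a smaller constant (Corollary 3.6). The seven intermediate results B.5–B.11 of [1] are replaced by one least-eigenvalue inequality and one pointwise estimate. The proof needs no cluster cores, enlarged cells or counts of misclassified points, and it uses no result of [1]. We do not address the privacy guarantees, the stochastic model or the Gibbs sampler of [1].

**Related work** Separation in terms of optimal costs is due to Ostrovsky et al. [3]. Improving a rough solution by one Lloyd step is a familiar device for $k$-means [3, 8]. The closest precedents for our key lemma concern random models. Lerman and Zhang [4, Section 2] bound the cost of a spherically symmetric cluster from below by its distance to the nearest candidate subspace, and then match subspaces as we do. Liu, Wang and Balzano [5, Eq. (27)] use the same least-eigenvalue estimate on intersections of clusters for Gaussian mixtures. Our lemma is a deterministic form of these arguments. The quantity it uses is related to Hennig's identifiability condition for clusterwise regression [6] and to the strong complement property in phase retrieval [7]. We know of no earlier correction or alternative proof of the theorem in [1].

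## 2 Preliminaries

### 2.1 Notations

We write $P_S$ for the orthogonal projector onto a subspace $S\subseteq\mathbb R^d$ and put $d(x,S)=\|x-P_Sx\|$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. For $q$-dimensional subspaces $S,T$, let
$$d(S,T)=\|P_S-P_T\|_F,\qquad s(S,T)=d(S,T)/\sqrt2 .$$
Thus $s$ is a metric, and $s^2(S,T)=\operatorname{tr}(P_S(I-P_T))$ is the sum of the squared sines of the principal angles. Eq. (1) of [1] identifies $d$ with $s$. Our upper bounds use the larger of the two, and our counterexamples work for either.

Let $\tau(S,T)$ be the sine of the smallest principal angle, that is, the minimum of $s(L,L')$ over lines $L\subseteq S$ and $L'\subseteq T$. Then $\tau\le s$, with equality when $q=1$.

### 2.2 Subspace clustering

A dataset $\mathcal X$ is a list of $n$ points in the unit ball of $\mathbb R^d$. A clustering $\mathcal C$ consists of $k\ge2$ subspaces of dimension $q$. Put $d(x,\mathcal C)=\min_{S\in\mathcal C}d(x,S)$ and
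$$\operatorname{cost}(\mathcal C;\mathcal X)=\frac1{|\mathcal X|}\sum_{x\in\mathcal X}d^2(x,\mathcal C),\qquad d_W^2(\mathcal C,\mathcal C')=\min_{\pi}\sum_{i=1}^k d^2(S_i,S'_{\pi(i)}),$$
where $\pi$ ranges over permutations. A $(1+\epsilon)$-approximation is a clustering whose cost is at most $1+\epsilon$ times the minimum.

Assigning each point to a nearest subspace, with ties broken arbitrarily, divides a dataset into *cells*. The *refit* of a clustering replaces each subspace by a top-$q$ eigenspace of $\sum xx^\top$, summed over its cell.

Fix an optimal clustering $\mathcal C^*=\{S_1,\dots,S_k\}$ of $\mathcal X$, with projectors $P_i$, cells $\mathcal X_i$ and cost $\Delta^2>0$. For a subsample $\mathcal Y$, write
$$\mathcal Y_i=\mathcal Y\cap\mathcal X_i,\qquad A_i(\mathcal Y)=\frac1{|\mathcal Y|}\sum_{x\in\mathcal Y_i}xx^\top,\qquad A_i=A_i(\mathcal X).$$
By optimality, $S_i$ is a top-$q$ eigenspace of $A_i$.

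### 2.3 The stability claim

Let $\Delta_{k-1}^2$ be the optimal cost with $k-1$ subspaces. Let $\Delta^2_{k,-}$ and $\Delta^2_{k,+}$ be the optimal costs when one of the $k$ subspaces has dimension $q-1$ or $q+1$, respectively. Following [1], for $\phi,\eta,\psi\in(0,1)$ we call $\mathcal X$ *$(\phi,\eta,\psi)$-well separated* if
$$\Delta^2\le\min\{\phi^2\Delta_{k-1}^2,\ \Delta_{k,-}^2-\psi,\ \Delta_{k,+}^2+\eta\}.$$

**Claim 2.1** ([1], Theorem 3.4). *Let $\mathcal X$ be $(\phi,\eta,\psi)$-well separated, with $\phi^2<1/1602$ and $\psi>\eta$. Let $\mathcal Y$ consist of $m$ points drawn uniformly without replacement, where*
$$m\ge c_0\,\frac{kqd\,\ln\big(qd/(\gamma'\Delta^2)\big)}{\gamma'^2\Delta^4},\qquad 0<\gamma'<\frac{1-802\phi^2}{800\phi^2}-2(1+\epsilon).\tag{1}$$
*Then with probability at least $3/4$, a $(1+\epsilon)$-approximation $\hat{\mathcal C}$ computed on $\mathcal Y$ satisfies*
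$$d_W(\hat{\mathcal C},\mathcal C^*)\le R:=\frac{600\sqrt2\,\phi^2\sqrt k}{(1-150\phi^2)(\psi-\eta)}.\tag{2}$$

The absolute constant $c_0$ is unspecified in [1]. Our negative results hold for every $c_0$, and $c_0=1$ suffices for our positive results.

## 3 Stability in the agnostic setting

We first explain why Claim 2.1 fails, and then identify the quantity that controls stability. Complete proofs are in the appendices.

### 3.1 Why well-separation is insufficient

Consider data concentrated near four coordinate vectors $e_1,\dots,e_4$. Two planes fit these data well, while a plane and a line fit them badly, so the data are well separated. Yet the four vectors can be paired into planes in three equally good ways. One extra point can decide which pairing is optimal, and a small subsample will usually miss that point.

**Theorem 3.1** (Failure of Claim 2.1). *Let $k=q=2$, $d=5$, $\phi^2=2\cdot10^{-6}$, $\eta=10^{-6}$ and $\psi=1/5$, so that $R<0.013$. For arbitrarily large $n$ there are two $(\phi,\eta,\psi)$-well separated datasets of size $n$, differing in one point, with the following properties. Each has a unique optimal clustering and has $\Delta^2\in[\frac89\cdot10^{-6},10^{-6}]$. Every procedure that sees only a uniform subsample of size $m<n/2$ satisfies*
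$$\Pr[d_W(\hat{\mathcal C},\mathcal C^*)<1]<3/4$$
*on at least one of them.*

With $\epsilon=\gamma'=1$, condition (1) holds for an $m$ independent of $n$. Theorem 3.1 therefore contradicts Claim 2.1, even for an exact solver.

### 3.2 The corrected theorem

Each cluster in this example can be cut into lower-dimensional pieces, which a competing clustering distributes among its subspaces. The next definition measures how far a cluster is from admitting such a cut.

**Definition 3.2** (Width and separation). *The width of cluster $i$ in $\mathcal Y\subseteq\mathcal X$ is*
$$w_i(\mathcal Y)=\min_{\substack{v_1,\dots,v_k\in S_i\\ \|v_j\|=1}}\ \frac1{|\mathcal Y|}\sum_{x\in\mathcal Y_i}\min_j\,\langle x,v_j\rangle^2 .$$
*Put $w_i=w_i(\mathcal X)$, $w=\min_iw_i$, $D_i=\min_{j\ne i}s(S_i,S_j)$ and $\tau_i=\min_{j\ne i}\tau(S_i,S_j)$. We call $\mathcal X$*

- *$\kappa$-separated if $\Delta^2\le\kappa\,w_iD_i^2$ for all $i$;*
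- *strongly $\kappa$-separated if $\Delta^2\le\kappa\,w_i\tau_i^2$ for all $i$.*

The width $w_i$ is positive exactly when $k$ hyperplanes of $S_i$ cannot cover the projection of $\mathcal X_i$ onto $S_i$. More than $k(q-1)$ points in general position suffice. The first condition allows the subspaces to intersect, while the second does not. They relate to well-separation as follows.

**Proposition 3.3.** *Let $\mathcal X$ be $(\phi,\eta,\psi)$-well separated, and put $\kappa_\phi=\phi^2/(1-\phi^2)$.*

1. *If $q=1$, then $\mathcal X$ is strongly $\kappa_\phi$-separated.*
2. *For any $q$, suppose that $\Delta^2\le\Delta_{k,-}^2-\psi$ still holds when the definition of $\Delta_{k,-}$ allows $k$ subspaces of dimension $q-1$ in place of one. Then $w\ge\psi$, and $\mathcal X$ is $(\kappa_\phi/\psi)$-separated.*

The main step is the following inequality, which needs no separation assumption.

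**Lemma 3.4** (Cost controls distance). *For every nonempty $\mathcal Y\subseteq\mathcal X$ and every clustering $\hat{\mathcal C}=\{\hat S_1,\dots,\hat S_k\}$,*
$$\sum_{i=1}^k w_i(\mathcal Y)\,\min_j s^2(S_i,\hat S_j)\le2\operatorname{cost}(\mathcal C^*;\mathcal Y)+2\operatorname{cost}(\hat{\mathcal C};\mathcal Y).$$

We apply the lemma directly to the subsample, so the cost of $\hat{\mathcal C}$ on the full dataset is never needed.

**Theorem 3.5** (Stability under subsampling). *Let $\mathcal X$ be $\kappa$-separated, with $(1+\epsilon)\kappa\le1/1600$. Let $\mathcal Y$ consist of*
$$m\ge\frac{64kq}{w}\ln\frac{17}{w}\tag{3}$$
*points drawn uniformly without replacement. With probability at least $3/4$, the following hold for every $(1+\epsilon)$-approximation $\hat{\mathcal C}$ on $\mathcal Y$.*

*(a) $d_W(\hat{\mathcal C},\mathcal C^*)\le12\,\Delta\sqrt{(1+\epsilon)/w}$.*

*(b) If $\mathcal X$ is strongly $\kappa$-separated and $m\ge\Delta^{-4}$, then the refit $\tilde{\mathcal C}$ of $\hat{\mathcal C}$ on $\mathcal Y$ satisfies $d_W(\tilde{\mathcal C},\mathcal C^*)\le187\,\kappa\sqrt k$.*

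**Corollary 3.6** (Corrected form of Claim 2.1). *Assume the hypotheses of Claim 2.1 with $c_0\ge1$ and $\gamma'\le1$. If $q\ge2$, assume also that $\mathcal X$ is strongly $\kappa_\phi$-separated. Then with probability at least $3/4$, the refit of $\hat{\mathcal C}$ on $\mathcal Y$ satisfies*
$$d_W(\tilde{\mathcal C},\mathcal C^*)\le188\,\phi^2\sqrt k\le R.$$

This is the stability premise required by sample-aggregation [1, Eq. (5)]. The radius no longer depends on $\psi-\eta$, and the sample sizes in Theorem 3.5 have no explicit dependence on $d$.

### 3.3 Discussion

Corollary 3.6 amends Claim 2.1 in three places. It refits the output, restricts $\gamma'$, and assumes strong separation when $q\ge2$. Appendix C.2 shows that the bound $R$ fails if either of the first two amendments is omitted, even for $q=1$. It also fails if strong $\kappa_\phi$-separation is relaxed to $\kappa_\phi$-separation. In each case the error has order at least $\phi$, while $R=O(\phi^2)$. We do not claim that our conditions are the weakest possible.

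## 4 Conclusion

The well-separation condition of [1] does not make subspace clustering stable, because it permits a cluster to split into lower-dimensional pieces. Once such splits are controlled, one eigenvalue inequality gives stability. With separated principal angles, one refit then gives the rate $\phi^2$. It would be interesting to find a condition on the mass near intersections that gives this rate for intersecting subspaces.

## Appendix A Basic facts about subspace distances

**Proposition A.1.** *For $q$-dimensional subspaces $S,T$ and any $x$,*
$$|d(x,S)-d(x,T)|\le s(S,T)\|x\|,\qquad \tau(S,T)\|x\|\le d(x,S)+d(x,T).$$

*Proof.* The first left-hand side is at most $\|(P_S-P_T)x\|$, and the spectral norm of $P_S-P_T$ is the sine of the largest principal angle. For the second inequality, let $x\ne0$ and choose lines $L\subseteq S$ and $L'\subseteq T$ containing $P_Sx$ and $P_Tx$. Then
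$$\tau(S,T)\le s(L,\mathbb Rx)+s(\mathbb Rx,L')=\big(d(x,S)+d(x,T)\big)/\|x\|.\qquad\square$$

The next fact is a Davis–Kahan bound. We include the curvature argument of Vu and Lei [9].

**Proposition A.2.** *Let $P,Q$ project onto top-$q$ eigenspaces of symmetric matrices $A,B$. If $g=\lambda_q(A)-\lambda_{q+1}(A)>0$, then $\|P-Q\|_F\le2\|A-B\|_F/g$.*

*Proof.* Let $(u_l)$ be an ordered orthonormal eigenbasis of $A$, and put $c_l=\|Qu_l\|^2\in[0,1]$. Then $\sum_{l\le q}(1-c_l)=\sum_{l>q}c_l=\frac12\|P-Q\|_F^2$. Since $\operatorname{tr}(B(P-Q))\le0$,
$$\tfrac g2\|P-Q\|_F^2\le\operatorname{tr}(A(P-Q))\le\operatorname{tr}((A-B)(P-Q))\le\|A-B\|_F\|P-Q\|_F.\qquad\square$$

## Appendix B Proofs of the stability results

### B.1 Proof of Lemma 3.4

Fix $i$. Let $\mathcal Y_{ij}$ be the part of $\mathcal Y_i$ in the cell of $\hat S_j$, and put
$$M_j=\frac1{|\mathcal Y|}\sum_{x\in\mathcal Y_{ij}}(P_ix)(P_ix)^\top .$$
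Let $\mu_j\ge0$ be the least eigenvalue of $M_j$ on $S_i$, with unit eigenvector $v_j\in S_i$. By the definition of width,
$$\sum_j\mu_j=\frac1{|\mathcal Y|}\sum_j\sum_{x\in\mathcal Y_{ij}}\langle x,v_j\rangle^2\ge w_i(\mathcal Y).$$
Since $M_j\succeq\mu_jP_i$ and $d(P_ix,\hat S_j)\le d(x,S_i)+d(x,\hat S_j)$,
$$\mu_j\,s^2(S_i,\hat S_j)\le\operatorname{tr}\big(M_j(I-P_{\hat S_j})\big)=\frac1{|\mathcal Y|}\sum_{x\in\mathcal Y_{ij}}d^2(P_ix,\hat S_j)\le\frac2{|\mathcal Y|}\sum_{x\in\mathcal Y_{ij}}\big(d^2(x,\mathcal C^*)+d^2(x,\hat{\mathcal C})\big).$$
Summing over $j$ and then over $i$ proves the lemma. $\square$

### B.2 Proof of Theorem 3.5

We use two standard facts. First, the unit sphere of $\mathbb R^q$ has a $t$-net of at most $(1+2/t)^q$ unit vectors. Second, if $f:\mathcal X\to[0,1]$ has mean $\mu$, then its mean over $m$ uniform draws is below $3\mu/4$ with probability at most $e^{-m\mu/32}$. This is Chernoff's bound, which holds without replacement by [10, Theorem 4].

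**Lemma B.1.** *Under (3), with probability at least $3/4$ the following hold for all $i$:*
$$\operatorname{cost}(\mathcal C^*;\mathcal Y)\le8\Delta^2,\qquad\|A_i(\mathcal Y)-A_i\|_F\le4/\sqrt m,\qquad w_i(\mathcal Y)\ge w_i/2.$$

*Proof.* By Markov's inequality, the first bound fails with probability at most $1/8$.

The tuple $(A_i(\mathcal Y))_i$ is a sample mean of $m$ vectors of norm at most one, drawn without replacement. Hence $\mathbb E\sum_i\|A_i(\mathcal Y)-A_i\|_F^2\le1/m$, and the second bound fails with probability at most $1/16$.

For the third, take a $(w/8)$-net of the unit sphere of each $S_i$, of size at most $(17/w)^q$. For $v_1,\dots,v_k$ in this net, the function $\mathbf 1[x\in\mathcal X_i]\min_j\langle x,v_j\rangle^2$ has mean at least $w_i$. All these functions have sample mean at least $3w_i/4$, except with probability at most
$$k(17/w)^{kq}e^{-mw/32}\le k\,17^{-k}\le1/16.$$
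Rounding arbitrary unit vectors to the net changes the function by at most $w/4$. Therefore $w_i(\mathcal Y)\ge w_i/2$. $\square$

*Proof of Theorem 3.5.* We work on the event of Lemma B.1.

(a) Put $\theta_i=\min_js(S_i,\hat S_j)$. Since $\operatorname{cost}(\hat{\mathcal C};\mathcal Y)\le(1+\epsilon)\operatorname{cost}(\mathcal C^*;\mathcal Y)$, Lemma 3.4 gives
$$\sum_iw_i\theta_i^2\le64(1+\epsilon)\Delta^2.\tag{4}$$
By separation, $\theta_i^2\le64(1+\epsilon)\kappa D_i^2\le D_i^2/25$. If $S_i$ and $S_j$ with $i\ne j$ had a common nearest candidate, we would get $0<s(S_i,S_j)\le\theta_i+\theta_j\le\frac25s(S_i,S_j)$, which is impossible. So we may relabel the candidates to have $s(S_i,\hat S_i)=\theta_i$. Then
$$d_W^2(\hat{\mathcal C},\mathcal C^*)\le2\sum_i\theta_i^2\le128(1+\epsilon)\Delta^2/w.$$

(b) Under strong separation, (4) gives $\theta_i\le\tau_i/5$. Let $\hat{\mathcal Y}_i$ be the cell of $\hat S_i$ in $\mathcal Y$. Suppose $x\in\mathcal Y_a\cap\hat{\mathcal Y}_b$ with $a\ne b$, and put $\tau=\tau(S_a,S_b)\ge\max(\tau_a,\tau_b)$. Proposition A.1 and $d(x,\hat S_b)\le d(x,\hat S_a)$ give
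$$\tau\|x\|\le d(x,S_a)+d(x,S_b)\le2d(x,S_a)+(\theta_a+\theta_b)\|x\|\le2d(x,\mathcal C^*)+\tfrac25\tau\|x\|.$$
Hence every $x$ in the symmetric difference $\mathcal Y_i\triangle\hat{\mathcal Y}_i$ satisfies $\|x\|\le\frac{10}{3}d(x,\mathcal C^*)/\tau_i$.

Put $B_i=\frac1m\sum_{x\in\hat{\mathcal Y}_i}xx^\top$. Using $m\ge\Delta^{-4}$ and $\tau_i\le1$, we obtain
$$\|B_i-A_i\|_F\le\frac1m\sum_{x\in\mathcal Y_i\triangle\hat{\mathcal Y}_i}\|x\|^2+\frac4{\sqrt m}\le\frac{800\Delta^2}{9\tau_i^2}+4\Delta^2\le93\kappa w_i.$$

Taking every $v_j$ in Definition 3.2 to be the $q$th eigenvector of $A_i$ shows that $\lambda_q(A_i)\ge w_i$. Also, $\lambda_{q+1}(A_i)\le\operatorname{tr}(A_i(I-P_i))\le\Delta^2\le\kappa w_i$. Proposition A.2 now yields
$$d(\tilde S_i,S_i)\le\frac{186\kappa}{1-\kappa}\le187\kappa\qquad\text{for every }i.\qquad\square$$

### B.3 Proofs of Proposition 3.3 and Corollary 3.6

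*Proof of Proposition 3.3.* Delete $S_i$ and assign its cell to an $S_j$ with $s(S_i,S_j)=D_i$. Since $P_i$ commutes with $A_i$, the matrix $P_iA_iP_i$ is dominated by both $A_i$ and $\lambda_1(A_i)P_i$. The cost therefore increases by at most
$$\operatorname{tr}(A_iP_i)-\operatorname{tr}(A_iP_j)\le\operatorname{tr}\big(P_iA_iP_i(I-P_j)\big)\le\lambda_1(A_i)D_i^2.$$
Thus $\Delta^2\le\phi^2(\Delta^2+\lambda_1(A_i)D_i^2)$, which rearranges to
$$\Delta^2\le\kappa_\phi\,\lambda_1(A_i)D_i^2.\tag{5}$$
When $q=1$, we have $\lambda_1(A_i)=w_i$ and $D_i=\tau_i$. This proves part 1.

For part 2, let $v_1,\dots,v_k$ attain $w_i$, and replace $S_i$ by the $k$ subspaces $H_j=S_i\cap v_j^\perp$. Since $d^2(x,H_j)=d^2(x,S_i)+\langle x,v_j\rangle^2$, the cost increases by at most $w_i$. Hence $w_i\ge\psi$. Now use $\lambda_1(A_i)\le1\le w_i/\psi$ in (5). $\square$

*Proof of Corollary 3.6.* The dataset is strongly $\kappa_\phi$-separated, by assumption or by Proposition 3.3. By (1), both $2(1+\epsilon)$ and $\gamma'$ are less than $1/(800\kappa_\phi)$. Hence $(1+\epsilon)\kappa_\phi\le1/1600$, and
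$$u:=\gamma'\Delta^2\le\gamma'\kappa_\phi w\le w/800.$$
Condition (1) gives $m\ge kq\,u^{-2}\ln(1/u)$. This implies (3), and it implies $m\ge\Delta^{-4}$ because $\gamma'\le1$. Theorem 3.5(b) applies, with $187\kappa_\phi\le188\phi^2$. Finally, $R\ge600\sqrt2\,\phi^2\sqrt k$. $\square$

## Appendix C Counterexamples

### C.1 Proof of Theorem 3.1

Put $t=10^{-3}$ and $c=\sqrt{1-t^2}$. Let $\mathcal Z\subset\mathbb R^5$ consist of $N$ copies of each of the eight unit vectors
$$c\,e_a\pm t\,e_5,\qquad a=1,\dots,4.$$
Its second-moment matrix is $\operatorname{diag}(c^2/4,c^2/4,c^2/4,c^2/4,t^2)$. Subspaces whose dimensions sum to $r\le4$ lie in a common $r$-dimensional subspace. Their cost on $\mathcal Z$ is therefore at least the sum of the $5-r$ smallest eigenvalues, which is
$$t^2+(4-r)c^2/4.\tag{6}$$

Two planes can attain cost $t^2$ only if they lie in $e_5^\perp$. Their cost is then $t^2+\frac{c^2}4\sum_ad^2(e_a,\mathcal C)$. So the optimal clusterings of $\mathcal Z$ are exactly the three pairings of $e_1,\dots,e_4$ into coordinate planes. Write $\mathcal C_b$ for the one that pairs $e_1$ with $e_b$. Each plane of $\mathcal C_2$ shares exactly one coordinate vector with each plane of $\mathcal C_3$, so $d_W(\mathcal C_2,\mathcal C_3)=2$.

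For $b=2,3$, obtain $\mathcal X^{(b)}$ by appending $(e_1+e_b)/\sqrt2$ to $\mathcal Z$. Among the three pairings, only $\mathcal C_b$ contains the new point, so it is the unique optimum. Put $n=8N+1$ and $\rho=8N/n\ge8/9$. By (6),
$$\Delta^2=\rho t^2,\qquad\Delta_{k-1}^2\ge\rho/2,\qquad\Delta_{k,-}^2-\Delta^2\ge\rho c^2/4>1/5.$$
Also $\Delta^2\le t^2=\eta$. Both datasets are thus well separated with the stated parameters.

Run any procedure on both datasets, with the same sampled indices and the same internal randomness. The outputs agree unless the last index is drawn, which has probability $m/n$. A common output cannot be at distance less than $1$ from both $\mathcal C_2$ and $\mathcal C_3$. The two success probabilities therefore sum to at most $1+m/n<3/2$. $\square$

### C.2 None of the three amendments can be dropped

In each example, $t$ tends to zero, $R=O(t^2)$, and the error is $\Omega(t)$ with probability one. The number $N$ of copies is taken large enough to permit the required sample size.

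**Omitting the refit.** Let $k=2$, $q=1$ and $c=\sqrt{1-t^2}$. Take $N$ copies of each point $c\,e_a\pm t\,e_3\in\mathbb R^3$, for $a=1,2$. As in Appendix C.1, the unique optimum is $\{\mathbb Re_1,\mathbb Re_2\}$, with $\Delta^2=t^2$. The data are well separated with $\phi^2=2t^2$, $\eta=t^2$ and $\psi=1/3$.

Set $m=n$ and $\epsilon=\gamma'=1$. Rotate both optimal lines through the angle $\arcsin t$ in the plane that they span. The resulting clustering has cost $t^2+c^2t^2\le2\Delta^2$ and lies at distance $2t$ from $\mathcal C^*$. This also shows that the linear dependence on $\Delta$ in Theorem 3.5(a) is sharp.

**Omitting the restriction on $\gamma'$.** Use the same data with an exact solver and $\gamma'=1/(3200t^2)$, which (1) permits for small $t$. Since $\gamma'\Delta^2$ is constant, (1) holds for a fixed odd $m$.

The refit of a sample optimum is again a sample optimum. If it is within $1/10$ of $\mathcal C^*$, its cells are $\mathcal Y_1$ and $\mathcal Y_2$. One cell, say $\mathcal Y_a$, has odd size $M\le m$, so its two signs occur with an imbalance $b\ne0$. Its principal axis makes an angle $\alpha$ with $e_a$, where
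$$|\tan2\alpha|=\frac{2|b|ct}{M(c^2-t^2)}\ge\frac{2t}m.$$
The error is therefore $\Omega(t)$.

**Relaxing strong separation.** Let $k=q=2$, and let $e_0,\dots,e_3$ be an orthonormal basis of $\mathbb R^4$. Take $N$ copies of $x/2$ for each of the six vectors
$$x\in\{e_1,\ e_0+e_1,\ e_2,\ e_0+e_2,\ p_+,\ p_-\},\qquad p_\pm=e_0\pm te_3.$$
Let $F=24\operatorname{cost}$ be the sum of the squared distances of these six vectors to a clustering. The planes $\operatorname{span}(e_1,e_0+te_3/2)$ and $\operatorname{span}(e_2,e_0-te_3/2)$ show that $F(\mathcal C^*)\le t^2$.

At $t=0$ there are five directions. The only planes containing three of them are $T_i=\operatorname{span}(e_0,e_i)$ for $i=1,2$, and no plane contains four. By compactness, the optimal planes satisfy $S_i\to T_i$ after relabeling, while $\Delta_{k-1}$ and $\Delta_{k,-}$ stay bounded away from zero. For small $t$, the parallelogram law gives
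$$d^2(p_+,S_i)+d^2(p_-,S_i)\ge2t^2d^2(e_3,S_i)\ge\tfrac32t^2.\tag{7}$$
So no optimal plane is nearest to both $p_+$ and $p_-$. Up to scaling, cell $i$ consists of $e_i$, $e_0+e_i$ and one of $p_\pm$.

These three vectors are linearly independent, so $\Delta>0$. They converge to three distinct directions of $T_i$, so $w_i$ stays bounded away from zero. Moreover, $D_i\to1$. The data are therefore well separated and $\kappa_\phi$-separated, with $\phi$ a constant multiple of $t$, $\eta=t^2$ and $\psi$ constant.

Let $\sigma$ be the reflection $e_3\mapsto-e_3$. It preserves the data, so $\sigma\mathcal C^*$ is also optimal. Refitting leaves both optima unchanged, because $\lambda_2(A_i)\ge w_i>\Delta^2\ge\lambda_3(A_i)$.

Since $F(\mathcal C^*)\le t^2$, there are $p\in\{p_+,p_-\}$ and $i$ with $d(p,S_i)\le t/\sqrt2$. By (7), $d(p,\sigma S_i)=d(\sigma p,S_i)\ge t$. Proposition A.1 gives $s(S_i,\sigma S_i)\ge t/4$ for small $t$. The other matching of the planes has distance bounded away from zero, so $d_W(\sigma\mathcal C^*,\mathcal C^*)\ge t/4$. With $m=n$ and $\gamma'=1$, an exact solver may return $\sigma\mathcal C^*$, which violates (2) even after refitting.
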